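# The Critical Stochastic Dimension for Nested Failure Domains in a Lognormal Flow Cell

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel estimators for rare events use a level-dependent number of Karhunen–Loève (KL) modes, and they work best when consecutive failure domains are almost nested. We ask how many modes this requires as the event becomes rarer. We answer the question for the exceedance of the outflow from the unit cube in $d\ge2$ dimensions. The permeability is lognormal with separable exponential covariance of fixed variance and correlation length. As the reliability index $\beta$ tends to infinity, the critical number of modes is $\beta^2\log\beta$ for $d=2$ and $\beta^2(\log\beta)^{2d-2}$ for $d\ge3$. Far above this number, the truncated and exact failure domains agree up to a set of vanishing relative probability. This remains true for exactly integrated linear finite elements on meshes that obey the Nyquist rule. Far below it, every event determined by the retained modes has vanishing relative overlap with the failure domain, and the truncated model underestimates the failure probability by a diverging factor.

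**Keywords:** reliability, subset simulation, nestedness, Karhunen–Loève expansion, random porous media, Gaussian isoperimetry

**Mathematics Subject Classification:** 65C05, 65N30, 60G15, 60F10, 35R60

## 1 Introduction

Small failure probabilities of systems with random coefficients are often computed by subset simulation [2], which approaches the failure domain through a nested sequence of more likely events. Ullmann and Papaioannou [12] observed that these events can be defined by cheaper models. Their multilevel estimator refines the mesh, and in one variant increases the number of KL modes, while the threshold moves towards failure.

The resulting domains need not be nested. Each step therefore carries a correcting denominator, the probability of the previous domain given the current one. If it is close to one, the seeds of the Markov chains almost follow their target distribution. In [12] nestedness is proved, up to the penultimate level, for half-lines in one stochastic dimension. In high dimensions it is observed numerically when the number of modes is matched to the mesh by the Nyquist rule.

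That rule does not involve the failure probability $P_F$. We ask whether rarity imposes a requirement of its own. *How many KL modes must a model contain if its failure domain is to precede the true one?*

Related work gives sufficient conditions and upper bounds. Elfverson et al. [5] enforce nestedness by spacing the thresholds according to almost sure error bounds. Wagner et al. [14] bound the discretisation error of $P_F$ by a multiple of its FORM estimate. They assume convex failure domains and uniformly elliptic coefficients, and they keep the KL truncation fixed. The truncation analyses [4, 11] concern moments. Failure-informed dimension reduction [13], which builds on [15], bounds the loss of information by the omitted part of a gradient. We are not aware of an earlier lower bound on the dimension for a PDE model, or of matching bounds as $P_F\to0$.

We obtain such bounds for the outflow problem of [12, §6.2], with the covariance used there. In two space dimensions the critical number of modes has order
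$$\log(1/P_F)\,\log\log(1/P_F).$$
In three dimensions the double logarithm appears to the fourth power. The lower bound holds for every coarse model that uses only the leading modes, whatever its mesh, threshold or limit state function. The upper bound needs no convexity and no uniform ellipticity.

The proof rests on a description of the permeability at failure, which contains a straight channel. The corresponding event for Gaussian fields, a path inside a high excursion set, was analysed on the logarithmic scale by Adler, Moldavskaya and Samorodnitsky [1]. We borrow their use of measures of minimal energy. We need considerably more precision, since we must locate the dissipation of energy on the length scale $1/\beta$.

In §2 we fix the setting, and in §3 we state the results. A general criterion for nestedness is proved in §4. In §5 we analyse the flow cell at failure, and in §6 we combine the two. Two technical proofs are given in the appendices.

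## 2 Background

### 2.1 Problem setting

Let $D=(0,1)^d$ with $d\ge2$, and write $x=(s,y)$ with $s\in[0,1]$. For a log-permeability $g\in C(\bar D)$, the outflow under a unit pressure drop is
$$Q(g)=\min\Big\{\int_D e^g|\nabla v|^2\,dx:\ v\in H^1(D),\ v|_{s=0}=1,\ v|_{s=1}=0\Big\}.\tag{2.1}$$
The minimiser $u$ is the pressure, and it satisfies no-flow conditions on the remaining faces. We put $f=\log Q$ and define the *dissipation measure*
$$\mu_g=Q(g)^{-1}e^g|\nabla u|^2\,dx ,$$
which is a probability measure.

**A1.** The field $g$ is centred Gaussian with covariance $\sigma^2k$, where $k(x,x')=\exp(-\|x-x'\|_1/\lambda)$. The parameters $\sigma,\lambda>0$ are fixed.

We assume A1 throughout. The failure domain, its probability and the reliability index are
$$F=F(b)=\{f(g)\ge b\},\qquad P_F=\mathbb P(F)=\Phi(-\beta),\qquad\beta=\beta(b),$$
where $\Phi$ is the standard normal distribution function. As $b\to\infty$ we have $\beta^2\sim2\log(1/P_F)$.

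The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $d,\sigma,\lambda$ and the constants in A2 below. We write $A\asymp B$ for $cB\le A\le CB$.

### 2.2 Discretisation

The one-dimensional KL eigenpairs are explicit [6]. We have $\nu_j=2\lambda/(1+\lambda^2\omega_j^2)$ with $(j-1)\pi<\omega_j<j\pi$. The normalised eigenfunctions satisfy
$$-e_j''=\omega_j^2e_j,\qquad\lambda e_j'(0)=e_j(0),\qquad\lambda e_j'(1)=-e_j(1).$$
Moreover $|e_j|\le C$, $|e_j'|\le Cj$, and $e_1>0$ on $[0,1]$. In $d$ dimensions the eigenpairs $(\nu_{\mathbf j},e_{\mathbf j})$ are tensor products. Thus $\nu_{\mathbf j}\asymp|\mathbf j|_\times^{-2}$, where $|\mathbf j|_\times=j_1\cdots j_d$.

Let $I_M$ be the index set of the $M$ largest eigenvalues, with ties broken in a fixed order. With independent standard Gaussian $\theta_{\mathbf j}$, write
$$g_M=\sigma\sum_{\mathbf j\in I_M}\sqrt{\nu_{\mathbf j}}\,\theta_{\mathbf j}e_{\mathbf j},\qquad\zeta=g-g_M,\qquad\varepsilon_M=\sum_{\mathbf j\notin I_M}\nu_{\mathbf j}.$$
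So $\varepsilon_M$ is the fraction of the variance that is discarded. Let $n=n(M)$ be the largest one-dimensional index occurring in $I_M$. Comparing eigenvalues with those of $(n,1,\dots,1)$ and $(n+1,1,\dots,1)$ gives
$$\{|\mathbf j|_\times\le cn\}\subset I_M\subset\{|\mathbf j|_\times\le Cn\},\qquad M\asymp n(\log2n)^{d-1},\qquad\varepsilon_M\asymp\frac{(\log2n)^{d-1}}n .\tag{2.2}$$

Restricting (2.1) to a finite element space defines $Q_h$ and $f_h=\log Q_h$.

**A2.** We use continuous piecewise linear elements with exact integration on uniformly shape-regular simplicial meshes. The mesh size obeys the Nyquist rule $h\le C_N/n(M)$ for a fixed $C_N$.

The approximate failure domains are
$$F_M(b)=\{f(g_M)\ge b\},\qquad F_{M,h}(b)=\{f_h(g_M)\ge b\}.$$

### 2.3 Multilevel estimator

For events $F^{(1)},\dots,F^{(L)}$, the estimator of [12] is based on the identity
$$\mathbb P(F^{(L)})=\mathbb P(F^{(1)})\prod_{\ell=2}^L\frac{\mathbb P(F^{(\ell)}\mid F^{(\ell-1)})}{\mathbb P(F^{(\ell-1)}\mid F^{(\ell)})}.\tag{2.3}$$
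The quality of one factor is measured by the *overlap* $J(A,A')=\mathbb P(A\cap A')/\mathbb P(A\cup A')$, because
$$\frac1{J(A,A')}=\frac1{\mathbb P(A'\mid A)}+\frac1{\mathbb P(A\mid A')}-1 .\tag{2.4}$$
With $N$ independent samples each, the squared coefficients of variation of numerator and denominator sum to $(1/J-1)/N$. The best overlap with $F$ that $M$ modes permit is
$$J_M=J_M(b)=\sup\{J(A,F):\ A\in\sigma(\theta_{\mathbf j}:\mathbf j\in I_M)\}.$$

### 2.4 Gaussian tools

Let $H$ be the reproducing kernel Hilbert space of $k$, with norm $\|\cdot\|$ and orthonormal basis $\sqrt{\nu_{\mathbf j}}e_{\mathbf j}$. Let $\Pi_M$ be the orthogonal projection onto the span $H_M$ of the retained modes. Since $\sum_{\mathbf j\in I_M}\nu_{\mathbf j}|\mathbf j|^2\le Cn$, the Cauchy–Schwarz inequality gives, for $\xi\in H$,
$$\begin{gathered}\|\xi\|_\infty\le\|\xi\|,\qquad|\xi(x)-\xi(x')|\le C\|\xi\|\,|x-x'|^{1/2},\\ \|\xi-\Pi_M\xi\|_\infty\le C\sqrt{\varepsilon_M}\,\|\xi-\Pi_M\xi\|,\qquad\|\nabla\Pi_M\xi\|_\infty\le C\sqrt n\,\|\xi\|.\end{gathered}\tag{2.5}$$
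For a probability measure $\mu$ on $\bar D$ put $k\mu=\int k(\cdot,x)\,\mu(dx)$ and $\hat\mu(\mathbf j)=\int e_{\mathbf j}\,d\mu$. Then $|\hat\mu(\mathbf j)|\le C$, and
$$T_M(\mu):=\|k\mu-\Pi_Mk\mu\|^2=\sum_{\mathbf j\notin I_M}\nu_{\mathbf j}\hat\mu(\mathbf j)^2\le C\varepsilon_M .\tag{2.6}$$

We use three standard inequalities [3, 8, 9]. Suppose that $\mathbb P(g\in A)=\Phi(\alpha)$, and let $t\ge0$.

**(G1)** Isoperimetry: $\mathbb P(g\in A+\{\|\xi\|\le\sigma t\})\ge\Phi(\alpha+t)$.

**(G2)** Shift inequality: $\mathbb P(g\in A+\xi)\ge\Phi(\alpha-\|\xi\|/\sigma)$ for $\xi\in H$.

**(G3)** Concentration: if $m=\mathbb E\|\zeta\|_\infty$, then $\mathbb P(\|\zeta\|_\infty>m+t)\le e^{-ct^2/m^2}$ and $\mathbb E\,e^{t\|\zeta\|_\infty}\le e^{tm+Ct^2m^2}$.

The first two also hold for $g_M$ and $H_M$. In (G3) we used $\mathbb V[\zeta(x)]\le\pi m^2/2$.

The squared increments of $g$, $g_M$ and $\zeta$ have mean at most $C|x-x'|$, and $\mathbb V[\zeta(x)]\le C\varepsilon_M$. The field $\nabla g_M$ has variance at most $Cn$ and mean squared increments at most $Cn^3|x-x'|^2$. Kolmogorov's criterion and Dudley's entropy bound therefore yield
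$$\mathbb E\|g\|_\infty+\mathbb E\|g_M\|_{C^{1/4}}\le C,\qquad m\le C\sqrt{\varepsilon_M\log(2/\varepsilon_M)},\qquad\mathbb E\|\nabla g_M\|_\infty\le C\sqrt{n\log2n}.\tag{2.7}$$

## 3 The critical dimension

### 3.1 Results

Define
$$M_*=\begin{cases}\beta^2\log\beta,&d=2,\\ \beta^2(\log\beta)^{2d-2},&d\ge3.\end{cases}$$

**Theorem 3.1** *Assume A1. In (a) and (b), consider any sequence of pairs $(b,M)$ with $b\to\infty$.*

*(a) If $M/M_*\to\infty$, then $\mathbb P(F_M\triangle F)=o(P_F)$, and so $J_M\to1$. Under A2 also $\mathbb P(F_{M,h}\triangle F)=o(P_F)$.*

*(b) If $M/M_*\to0$, then $J_M\to0$ and $\mathbb P(F_M)=o(P_F)$.*

*(c) There are constants $c,C,C_0$ such that, for all large $b$ and all $M$ with $\beta\varepsilon_M\ge C_0$,*
$$P_F^{\,1+C\varepsilon_M}\le\mathbb P(F_M)\le P_F^{\,1+c\varepsilon_M}.$$

It is customary to choose $M$ by the fraction of the variance that is captured. By (c), for sufficiently rare events the missing fraction enters the *exponent* of the failure probability, and it does so on the unsafe side. For $d\ge3$ the critical dimension is the one at which $\beta^2\varepsilon_M\asymp1$. For $d=2$ that rule asks for a factor $\log\beta$ more modes than are needed.

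**Corollary 3.2** *Assume A1 and fix $p_0\in(0,1)$.*

*(a) Let $F^{(\ell)}=F_{M_\ell,h_\ell}(b_\ell)$ satisfy A2, with thresholds chosen so that $\mathbb P(F^{(1)})=\mathbb P(F^{(\ell)}\mid F^{(\ell-1)})=p_0$. Suppose that $M_\ell/(\ell\log\ell)\to\infty$ if $d=2$, or that $M_\ell/(\ell(\log\ell)^{2d-2})\to\infty$ if $d\ge3$. Then the denominators in (2.3) tend to one as $\ell\to\infty$.*

*(b) Let $b\to\infty$. Consider any hierarchies whose last domain satisfies $\mathbb P(F^{(L)}\triangle F)=o(P_F)$ and whose last numerator is at least $p_0$. If $F^{(L-1)}$ depends only on the leading $o(M_*)$ modes, then the last denominator tends to zero.*

The seeds for level $\ell$ ideally have the law $\mathbb P(\cdot\mid F^{(\ell-1)}\cap F^{(\ell)})$. Its total variation distance from the target is one minus the denominator. So in case (a) this distance vanishes even if the dimension grows almost linearly in the level. In case (b) it tends to its maximal value.

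### 3.2 Basic idea

We describe the argument informally. Given $g_M$, the omitted modes change $f$ by an almost Gaussian variable with variance $\sigma^2T_M(\mu_{g_M})$. Given failure, $f$ exceeds the threshold by about $1/\beta$. The retained modes thus determine failure when $\beta^2T_M$ is small, and they do not when it is large.

At failure, a fixed share of the energy is dissipated within distance about $1/\beta$ of the inlet of a channel. All modes whose $d$ frequencies are below $\beta$ see this share as a point mass. For $d=2$ the set $I_M$ contains these modes once $n\asymp\beta^2$. For $d\ge3$ they remain outside for longer, and it is the decay of their total variance that decides.

## 4 Nestedness of failure domains

### 4.1 Two properties of the outflow

The first lemma is a weighted form of the classical arithmetic and harmonic mean bounds.

**Lemma 4.1** *For $g,\eta\in C(\bar D)$,*
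$$-\log\int e^{-\eta}d\mu_g\le f(g+\eta)-f(g)\le\log\int e^{\eta}d\mu_g .\tag{4.1}$$
*In particular $f$ is monotone, $f(g+t)=f(g)+t$ for constants $t$, and*
$$|f(g+\eta)-f(g)|\le\|\eta\|_\infty,\qquad\Big|f(g+\eta)-f(g)-\int\eta\,d\mu_g\Big|\le\tfrac12\|\eta\|_\infty^2.\tag{4.2}$$

*Proof.* For the upper bound, insert the pressure $u$ of $g$ into (2.1) for $g+\eta$. For the lower bound, every admissible $v$ satisfies
$$Q(g)^2=\Big(\int e^g\nabla u\cdot\nabla v\Big)^2\le\int e^{g+\eta}|\nabla v|^2\int e^{g-\eta}|\nabla u|^2 .$$
Now minimise over $v$. The second estimate in (4.2) follows from Hoeffding's lemma. □

**Lemma 4.2** *We have $ct\le\beta(b+t)-\beta(b)\le Ct$ for all $b$ and all $t\ge0$. Consequently, for large $b$,*
$$\mathbb P(F(b-t))\le e^{C\beta t}P_F,\qquad\mathbb P(F(b+t))\le e^{-c\beta t}P_F ,\tag{4.3}$$
*and $\mathbb P(|f(g)-b|\le t)=o(P_F)$ whenever $b\to\infty$ and $t=o(1/\beta)$.*

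*Proof.* By (2.5) and (4.2), $\{f<b\}+\{\|\xi\|\le t\}\subset\{f<b+t\}$. So (G1) gives the lower bound. The constant function $1$ belongs to $H$ (see §5.1), and $\{f\ge b\}+t=\{f\ge b+t\}$. So (G2) gives the upper bound. The consequences follow because the normal hazard rate $\Phi'(x)/\Phi(-x)$ is increasing and lies between $x$ and $x+1/x$ for $x>0$. □

### 4.2 A criterion

Put
$$Y=f(g_M),\qquad X=\int\zeta\,d\mu_{g_M},\qquad\Gamma=\sigma^2T_M(\mu_{g_M}).$$
Given $g_M$, the variable $X$ is centred Gaussian with variance $\Gamma$. Hence $X=\sqrt\Gamma\,U$ with $U$ standard normal and independent of $g_M$. On $\{\Gamma=0\}$ we take $U$ to be an auxiliary variable.

**Proposition 4.3** *Let $b\to\infty$, suppose that $m=\mathbb E\|\zeta\|_\infty=o(\beta^{-3/4})$, and let $\gamma=\gamma(b)>0$.*

*(a) If $\beta\gamma\to0$ and $\mathbb P(\Gamma>\gamma^2\mid F)\to0$, then $\mathbb P(F_M\triangle F)=o(P_F)$.*

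*(b) If $\beta\gamma\to\infty$ and $\mathbb P(\Gamma<\gamma^2\mid F)\to0$, then $J_M\to0$.*

*Proof.* Let $E=\{\|\zeta\|_\infty\le\beta^{1/4}m\}$ and $\rho=\beta^{1/2}m^2/2=o(1/\beta)$. The event $E$ is independent of $g_M$, and $\mathbb P(E^c)\le e^{-c\sqrt\beta}$ by (G3). By (4.2),
$$|f(g)-Y-X|\le\rho\quad\text{on }E.\tag{4.4}$$
We first show that
$$\mathbb P(\{Y+\|\zeta\|_\infty\ge b\}\setminus E)=o(P_F),\tag{4.5}$$
which implies $\mathbb P(F\setminus E)=o(P_F)$. Since $\mathbb P(\|\zeta\|_\infty\le2m)\ge1/2$, independence and (4.3) give
$$\mathbb P(Y\ge b-t)\le2\,\mathbb P(F(b-t-2m))\le2e^{C\beta(t+2m)}P_F\qquad(t\ge0).$$
Condition on $\zeta$ and take $t=\|\zeta\|_\infty$. By Cauchy–Schwarz and (G3), the left side of (4.5) is at most
$$2P_F\exp\big(C\beta m+C\beta^2m^2-c\sqrt\beta\big).$$
This proves (4.5), because $\beta m=o(\beta^{1/4})$.

(a) Let $B=\{\Gamma\le\gamma^2\}$. Choose $t=o(1/\beta)$ with $\gamma+\rho=o(t)$, and put $\delta=\mathbb P(E^c)+\mathbb P(\gamma|U|>t-\rho)$. Then $\delta\to0$. Conditioning on $g_M$ and using (4.4), we obtain for every $b'$
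$$(1-\delta)\,\mathbb P(B,\ Y\ge b')\le\mathbb P(B,\ Y\ge b',\ f(g)\ge b'-t).\tag{4.6}$$
With $b'=b$, Lemma 4.2 gives $\mathbb P((B\cap F_M)\setminus F)=o(P_F)$.

For any value of $g_M$, the event $E\cap\{X\ge0\}$ has conditional probability at least $1/3$ when $b$ is large. Therefore
$$\mathbb P(F_M\setminus B)\le3\,\mathbb P(F(b-\rho)\setminus B)=o(P_F).$$

It remains to bound $F\setminus F_M$. Up to probability $o(P_F)$, we may intersect this set with $B\cap E\cap F(b+t)$. On the intersection, (4.4) gives $\gamma|U|\ge t-\rho$ and $Y\ge b-\gamma|U|$. Condition on $U$ and apply (4.6) and (4.3). The probability of the intersection is then at most
$$2P_F\,\mathbb E\big[\mathbf 1\{\gamma|U|\ge t-\rho\}\,e^{C\beta(t+\gamma|U|)}\big]=o(P_F).$$

(b) Fix $R>0$ and consider the events
$$W=\{\Gamma\ge\gamma^2,\ U\le R,\ Y+\sqrt\Gamma U\ge b-\rho\},\qquad W'=\{Y+\sqrt\Gamma U\ge b-\rho+\gamma\}.$$
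By (4.4), (4.5) and the hypothesis, $\mathbb P(F\cap\{U\le R\})\le\mathbb P(W)+o(P_F)$.

The map $(g_M,U)\mapsto(g_M,U+1)$ sends $W$ into $W'$. On $\{U\le R\}$ it reduces the normal density by a factor of at most $e^{R+1/2}$. Hence $\mathbb P(W)\le e^{R+1/2}\,\mathbb P(W')$.

Now $W'\cap E\subset F(b+\gamma-2\rho)$, which has probability $o(P_F)$ by (4.3). Also $\mathbb P(W'\setminus E)=o(P_F)$ by (4.5), since $X\le\|\zeta\|_\infty$ and eventually $\gamma\ge\rho$. We conclude that $\mathbb P(F\cap\{U\le R\})=o(P_F)$.

Any event $A$ determined by $g_M$ is independent of $U$. Thus, uniformly in $A$,
$$\mathbb P(A\cap F)\le\Phi(-R)\,\mathbb P(A)+o(P_F).$$
So $\limsup J_M\le\Phi(-R)$, and $R$ was arbitrary. □

**Remark 4.4** This section does not use the form of the covariance. It applies to any centred Gaussian field with continuous paths whose Cameron–Martin space contains a function bounded below by one, with $\Gamma=\mathbb V[X\mid g_M]$. That function replaces the constant in Lemma 4.2. In particular, $m=o(\beta^{-3/4})$ and $\beta^2\sup_x\mathbb V[\zeta(x)]\to0$ together imply $\mathbb P(F_M\triangle F)=o(P_F)$ for every such field.

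## 5 Rare events in the flow cell

### 5.1 The channel

The space $H$ is the $d$-fold tensor power of $H^1(0,1)$ with the inner product
$$\langle v,w\rangle=\frac{v(0)w(0)+v(1)w(1)}2+\frac1{2\lambda}\int_0^1vw+\frac\lambda2\int_0^1v'w' .$$
Define
$$\kappa=1+\frac1{2\lambda},\qquad\varpi=\frac1\kappa\Big(\frac{\delta_0+\delta_1}2+\frac{ds}{2\lambda}\Big).$$
Then $\varpi$ is a probability measure and $\langle1,v\rangle=\kappa\int v\,d\varpi$. It is the measure of minimal energy for the Ornstein–Uhlenbeck process [1]. For $z\in[0,1]^{d-1}$, the *channel profile*
$$\varphi_z(s,y)=\kappa^{-1/2}e^{-\|y-z\|_1/\lambda}$$
satisfies
$$\varphi_z=\sqrt\kappa\;k(\varpi\otimes\delta_z),\qquad\|\varphi_z\|=1,\qquad\langle\varphi_z,\xi\rangle=\sqrt\kappa\int\xi(s,z)\,\varpi(ds).\tag{5.1}$$
Finally, put
$$\psi(r)=\frac r{\sqrt\kappa}-\Big(d-1-\frac1\kappa\Big)\log r .$$

**Proposition 5.1** *For all sufficiently large $r$:*

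*(a) every $\xi\in H$ with $\|\xi\|\le r$ satisfies*
$$f(\xi)\le\psi(r)+C-\frac cr\min_z\|\xi-r\varphi_z\|^2;$$

*(b) some $\xi\in H$ with $\|\xi\|\le r$ satisfies $f(\xi)\ge\psi(r)-C$.*

The proof is in Appendix A. It is essential below that the two bounds differ only by a constant.

**Corollary 5.2** *As $b\to\infty$, $b=\psi(\sigma\beta)+O(1)$.*

*Proof.* By (2.7), some set $A=\{\|w\|_\infty\le C\}$ has probability at least $1/2$. For large $t$, part (a), (4.2) and (G1) give
$$\mathbb P(f(g)>\psi(\sigma t)+C)\le\Phi(-t).$$
Part (b) and (G2) give
$$\mathbb P(f(g)\ge\psi(\sigma t)-C)\ge\Phi(-t).$$
Take $t=\beta+1$ in the first inequality and $t=\beta-1$ in the second. □

### 5.2 Where the energy is dissipated

**Proposition 5.3** *Fix $C_1$ and let $r$ be sufficiently large. Suppose that $\tilde g=\xi+w$, where*
$$\|\xi\|\le r,\qquad\|w\|_{C^{1/4}}\le C_1,\qquad f(\tilde g)\ge\psi(r)-C_1 .$$
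*Then, with constants that may depend on $C_1$:*

*(a) $\|\xi-r\varphi_z\|^2\le Cr$ for some $z$;*

*(b) the density of $\mu_{\tilde g}$ is at most $Cr^d$;*

*(c) some set of diameter at most $C/r$ has $\mu_{\tilde g}$-mass at least $c$.*

*Proof.* Part (a) follows from Proposition 5.1(a) and (4.2).

(b) Write $\tilde g=r\varphi_z+(\xi-r\varphi_z)+w$. The profile $\varphi_z$ is Lipschitz, so (a) and (2.5) give
$$|\tilde g(x)-\tilde g(x')|\le C(r|x-x'|)^{1/4}\qquad\text{for }|x-x'|\le2/r .$$
Reflect $\tilde g$ evenly in all faces. Reflect the pressure $u$ evenly in the no-flow faces, and oddly about its boundary values in the other two. This gives a weak solution in a neighbourhood of $\bar D$.

Rescale a ball $B(x,1/r)$ to unit size and divide the coefficient by $e^{\tilde g(x)}$. The equation is then uniformly elliptic with uniformly Hölder continuous coefficient. The local maximum and $C^{1,\alpha}$ estimates [7, Theorems 8.17 and 8.32], together with Poincaré's inequality, give
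$$e^{\tilde g(x)}|\nabla u(x)|^2\le Cr^d\int_{B(x,1/r)}e^{\tilde g}|\nabla u|^2\le Cr^d\,2^dQ(\tilde g).$$

(c) We lower the field near the inlet of the channel and raise it elsewhere. Let $t,R\ge1$ be constants to be chosen, let $r\ge R$, and put $\chi(\tau)=\min(1,r|\tau|/R)$. Define
$$\eta(s,y)=t\Big(\chi(s)+\sum_{i=1}^{d-1}\chi(y_i-z_i)-1+\frac1{2\kappa}\Big),$$
$$B=\{(s,y)\in\bar D:\ s<R/r,\ \|y-z\|_\infty<R/r\}.$$
Then $\eta\ge-t$ on $B$, and $\eta\ge t/(2\kappa)$ off $B$. The tensor structure of $H$ gives $\|\eta\|^2\le Ct^2r/R$.

Since $\chi(0)=0$ and $\varpi(\{0\})=1/(2\kappa)$, formula (5.1) gives $\langle\varphi_z,\eta\rangle\le0$. With (a), it follows that
$$\|\xi+\eta\|^2\le r^2+2\|\xi-r\varphi_z\|\,\|\eta\|+\|\eta\|^2\le r^2+C\Big(\frac t{\sqrt R}+\frac{t^2}R\Big)r .$$
For $R=R(t)$ large enough, this is at most $(r+1)^2$. Proposition 5.1(a) then shows that
$$f(\tilde g+\eta)\le\psi(r+1)+C\le f(\tilde g)+C_2,$$
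where $C_2\ge1$ does not depend on $t$ or $R$. The lower bound in (4.1) now yields
$$e^{-C_2}\le\int e^{-\eta}d\mu_{\tilde g}\le e^t\mu_{\tilde g}(B)+e^{-t/(2\kappa)} .$$
Choose $t$ so that the last term equals $e^{-C_2}/2$. Then $\mu_{\tilde g}(B)\ge e^{-C_2-t}/2$. □

### 5.3 The omitted modes

**Lemma 5.4** *Let $\mu$ be a probability measure on $\bar D$ that gives mass at least $c_0>0$ to a set of diameter at most $\delta\ge0$. Then, with constants that may depend on $c_0$:*

*(a) if $\delta=0$, then $T_M(\mu)\ge c\varepsilon_M$;*

*(b) if $d=2$ and $\delta\sqrt n\le c$, then $T_M(\mu)\ge c/n$;*

*(c) if $d\ge3$, $n\ge C$ and $\delta n^{2/5}\le c$, then $T_M(\mu)\ge c\varepsilon_M$.*

*Proof.* Let $K\ge2$ be an integer to be chosen. For $\mathbf l\in\mathbb N_0^d$ put $q_i=K^{2l_i+1}$, and let
$$B_{\mathbf l}=\{\mathbf j:\ q_i/K<j_i\le Kq_i\text{ for all }i\}.$$
These boxes are disjoint. Call $\mathbf l$ *admissible* if $\delta q_i\le1$ for all $i$.

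Let $\mathbf l$ be admissible, and let $x^0$ belong to the given set. Define $\tau(x)=\prod_i\tau_i(x_i)$ with $\tau_i(t)=e^{-q_i|t-x_i^0|}$. Then $\int\tau\,d\mu\ge c_0e^{-d}$. The coefficients $\hat\tau_i(j)=\int\tau_ie_j$ satisfy
$$|\hat\tau_i(j)|\le C\min(1/q_i,\ q_i/j^2).$$
The second bound comes from two integrations by parts. Indeed $e_j'$ is bounded at the end points by the boundary conditions, and $\tau_i'$ has supremum and total variation at most $Cq_i$.

Hence $\sum_j|\hat\tau_i(j)|\le C$, and the indices outside $(q_i/K,Kq_i]$ contribute at most $C/K$. The eigenfunction expansion of $\tau$ therefore converges uniformly, and
$$c_0e^{-d}\le\sum_{\mathbf j\in B_{\mathbf l}}|\hat\tau(\mathbf j)|\,|\hat\mu(\mathbf j)|+C/K .$$
Fix $K$ so that $C/K\le c_0e^{-d}/2$. Since $\|\tau\|_{L^2}^2\le\prod_iq_i^{-1}$, Cauchy–Schwarz gives $\sum_{B_{\mathbf l}}\hat\mu(\mathbf j)^2\ge c\prod_iq_i$. On $B_{\mathbf l}$ we have $\nu_{\mathbf j}\ge c\prod_iq_i^{-2}$. Thus
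$$\sum_{\mathbf j\in B_{\mathbf l}}\nu_{\mathbf j}\hat\mu(\mathbf j)^2\ge cK^{-2(l_1+\dots+l_d)}.$$

Let $l$ be the least nonnegative integer with $K^{2l}\ge Cn$, where $C$ is the constant in (2.2). Every admissible box with $\sum_il_i=l$ lies outside $I_M$ and contributes at least $c/n$ to $T_M(\mu)$. It remains to count such boxes.

In case (a) all of them are admissible, and their number has order $(\log2n)^{d-1}$. In case (b), $\mathbf l=(\lfloor l/2\rfloor,\lceil l/2\rceil)$ is admissible. In case (c), all $\mathbf l$ with $\max_il_i\le2l/5$ are admissible. Since $2/5>1/d$, there are at least $cl^{d-1}$ of these for large $l$. Now use (2.2). □

The measure $\varpi\otimes\delta_z$ has an atom of mass $1/(2\kappa)$. So (5.1), (2.6) and Lemma 5.4(a) give, uniformly in $z$ and $M$,
$$\|\varphi_z-\Pi_M\varphi_z\|^2\asymp\varepsilon_M,\qquad\|\nabla\Pi_M\varphi_z\|_\infty\le C\sum_{\mathbf j\in I_M}\nu_{\mathbf j}|\mathbf j|\le C\log2n .\tag{5.2}$$

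## 6 Level-dependent stochastic input dimension

### 6.1 Proof of Theorem 3.1

Put $n_*=\beta^2$ for $d=2$, and $n_*=\beta^2(\log\beta)^{d-1}$ for $d\ge3$. By (2.2), $M/M_*$ tends to infinity or to zero exactly when $n/n_*$ does.

By (2.7), we can choose $C$ so that
$$\mathcal K=\{w\in H_M:\ \|w\|_{C^{1/4}}\le C,\ \|\nabla w\|_\infty\le C\sqrt{n\log2n}\}$$
satisfies $\mathbb P(g_M\in\mathcal K)\ge1/2$. Let $r=\sigma(\beta+1)$, and define
$$\mathcal G=\{g_M=\xi+w\text{ for some }w\in\mathcal K\text{ and }\xi\in H_M\text{ with }\|\xi\|\le r\},\qquad\mathcal G'=\mathcal G\cap\{Y\ge b-1\}.$$
By (G1), $\mathbb P(\mathcal G^c)\le\Phi(-\beta-1)=o(P_F)$. By Corollary 5.2, Proposition 5.3 applies to $g_M$ on $\mathcal G'$, with a constant $C_1$ independent of $b$ and $M$.

If $n\ge\beta^{7/4}$, then $m=o(\beta^{-3/4})$ by (2.2) and (2.7). In this case $F\cap E\subset\{Y\ge b-1\}$ for large $b$, and (4.5) gives
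$$\mathbb P(F\setminus\mathcal G')=o(P_F).\tag{6.1}$$

*Part (a), truncation.* For $d\ge3$, (2.6) gives $\beta^2\Gamma\le C\beta^2\varepsilon_M\to0$. For $d=2$, Proposition 5.3(b) shows that on $\mathcal G'$ the density of $\mu_{g_M}$ has squared $L^2$ norm at most $C\beta^2$. Every omitted eigenvalue is at most $Cn^{-2}$. Parseval's identity therefore gives
$$\beta^2\Gamma\le C\beta^4/n^2\to0\quad\text{on }\mathcal G'.$$
In both cases (6.1) and Proposition 4.3(a) yield $\mathbb P(F_M\triangle F)=o(P_F)$.

*Part (a), finite elements.* In Appendix B we prove that, for a Lipschitz function $\tilde g$,
$$0\le f_h(\tilde g)-f(\tilde g)\le Ch^2G^2\qquad\text{if }G\ge\max(4,\|\nabla\tilde g\|_\infty)\text{ and }hG\le1.\tag{6.2}$$
Recall that $n/\beta^2\to\infty$. On $\mathcal G$, (2.5) allows $G=C\sqrt n\,(\beta+\sqrt{\log n})$. Then $hG\to0$ by A2, so $F_{M,h}\cap\mathcal G\subset\mathcal G'$ for large $b$.

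On $\mathcal G'$ we have the better decomposition
$$g_M=r\Pi_M\varphi_z+\Pi_M(\xi-r\varphi_z)+w .$$
By Proposition 5.3(a), (2.5) and (5.2), we may now take $G=C(\beta\log n+\sqrt{\beta n}+\sqrt{n\log n})$. This gives
$$\beta h^2G^2\le C\Big(\frac{\beta^3\log^2n}{n^2}+\frac{\beta^2}n+\frac{\beta\log n}n\Big)\to0 .$$
Consequently there is a deterministic $t=o(1/\beta)$ with
$$F_M(b)\subset F_{M,h}(b)\subset F_M(b-t)\cup\mathcal G^c .$$
Apply the truncation result at $b$ and at $b-t$, and use Lemma 4.2.

*Part (c).* Let $t=\beta(1+c_1\varepsilon_M)$. Take $w\in\mathcal K$ and $\xi\in H_M$ with $\|\xi\|\le\sigma t$. By (5.2), $\|\xi-\sigma t\varphi_z\|^2\ge ct^2\varepsilon_M$ for every $z$. Since $\psi'\le\kappa^{-1/2}$, Proposition 5.1(a) and Corollary 5.2 give
$$f(\xi+w)\le b+C+c_1\sigma\kappa^{-1/2}\beta\varepsilon_M-c\beta\varepsilon_M .$$
Fix $c_1$ small and then $C_0\ge1$ large. If $\beta\varepsilon_M\ge C_0$, the right side is less than $b$. So (G1) gives
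$$\mathbb P(F_M)\le\Phi(-t)\le e^{-c_1\beta^2\varepsilon_M}P_F .$$

Conversely, take $\xi$ from Proposition 5.1(b) with radius $\sigma\beta$. Then $f(\xi)\ge b-C$. By Proposition 5.1(a), $\xi$ lies within distance $C\sqrt\beta$ of some $\sigma\beta\varphi_z$. Hence (2.5) and (5.2) give
$$\|\xi-\Pi_M\xi\|_\infty\le C\sqrt{\varepsilon_M}\,\big(\beta\sqrt{\varepsilon_M}+\sqrt\beta\big)\le C\beta\varepsilon_M .$$
The first mode $e_{\mathbf 1}$ is bounded below by a positive constant. For $C'$ large, the element
$$\xi'=\Pi_M\xi+C'\beta\varepsilon_Me_{\mathbf 1}\in H_M$$
therefore satisfies $f(\xi'+w)\ge b$ for all $w\in\mathcal K$. Also $\|\xi'\|\le\sigma\beta(1+C\varepsilon_M)$. By (G2),
$$\mathbb P(F_M)\ge\Phi(-\beta(1+C\varepsilon_M))\ge e^{-C\beta^2\varepsilon_M}P_F .$$
Since $\log(1/P_F)\asymp\beta^2$, part (c) follows.

*Part (b), overlap.* The quantity $J_M$ is nondecreasing in $M$. We may thus replace $M$ by $\max(M,\lceil\beta^{1.9}\rceil)$. Then $n\ge\beta^{7/4}$ for large $b$, and still $n/n_*\to0$.

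On $\mathcal G'$, Proposition 5.3(c) allows us to apply Lemma 5.4(b) or (c) with $\delta=C/\beta$. We obtain
$$\beta^2\Gamma\ge c\beta^2/n\quad(d=2),\qquad\beta^2\Gamma\ge c\beta^2\varepsilon_M\quad(d\ge3).$$
Both lower bounds tend to infinity. By (6.1) and Proposition 4.3(b), $J_M\to0$.

*Part (b), underestimation.* We return to the original $M$. Along a subsequence with $\beta\varepsilon_M\ge C_0$, part (c) gives $\mathbb P(F_M)\le e^{-c\beta}P_F$.

Suppose instead that $\beta\varepsilon_M<C_0$. By (4.1) and the inequality $-\log x\ge1-x$,
$$f(g)-Y\ge X-\int(e^{-\zeta}-1+\zeta)\,d\mu_{g_M}.$$
The last integral is nonnegative, and its mean given $g_M$ is at most $C\varepsilon_M$. Put $t=4C\varepsilon_M=O(1/\beta)$. By Markov's inequality and the symmetry of $X$, we have $f(g)\ge Y-t$ with conditional probability at least $1/4$. Hence
$$\mathbb P(F_M)\le4\,\mathbb P(F_M\cap F(b-t))\le4J_M(b-t)\,\big(\mathbb P(F_M)+\mathbb P(F(b-t))\big).$$
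Here $J_M(b-t)\to0$ by what we have just proved, and $\mathbb P(F(b-t))\le CP_F$ by (4.3). Thus $\mathbb P(F_M)=o(P_F)$. □

### 6.2 Proof of Corollary 3.2

(a) The variable $f_h(g_M)$ is strictly increasing in $\theta_{\mathbf 1}$, so it has no atoms and the thresholds exist. Write $A_\ell(b)=F_{M_\ell,h_\ell}(b)$. For every fixed $C$ we claim that
$$\sup_{b:\ \beta(b)\le C\sqrt\ell}\frac{\mathbb P(A_\ell(b)\triangle F(b))}{\mathbb P(F(b))}\to0 .\tag{6.3}$$
Along a sequence with $b\to\infty$, this is Theorem 3.1(a). Along a sequence on which $b$ is bounded above, note that $f_{h_\ell}(g_{M_\ell})\to f(g)$ in probability, by (2.7), (4.2) and (6.2). The distribution function of $f(g)$ is continuous by Lemma 4.2, and the claim follows.

By construction, $\mathbb P(F^{(\ell)})\ge p_0\,\mathbb P(F^{(\ell-1)})\ge p_0^\ell$. Let $b'$ satisfy $\mathbb P(F(b'))=p_0^\ell/2$, so that $\beta(b')\le C\sqrt\ell$. By (6.3), eventually $\mathbb P(A_\ell(b'))<p_0^\ell$, and hence $b_\ell<b'$. Thus $\beta(b_\ell)\le C\sqrt\ell$.

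Now apply (6.3) to the models $\ell-1$ and $\ell$ at the threshold $b_{\ell-1}$. This gives
$$\mathbb P(A_\ell(b_{\ell-1})\triangle F^{(\ell-1)})=o(\mathbb P(F^{(\ell-1)})).$$
Since $\mathbb P(F^{(\ell)}\mid F^{(\ell-1)})=p_0<1$, we must eventually have $b_\ell>b_{\ell-1}$. Then $F^{(\ell)}\subset A_\ell(b_{\ell-1})$, and so
$$\mathbb P(F^{(\ell)}\setminus F^{(\ell-1)})=o(\mathbb P(F^{(\ell-1)}))=o(\mathbb P(F^{(\ell)})).$$

(b) The accuracy of $F^{(L)}$ and Theorem 3.1(b) give $J(F^{(L-1)},F^{(L)})\le J_M+o(1)\to0$. The claim follows from (2.4). □

## 7 Conclusions

For the outflow from a lognormal flow cell with separable exponential covariance, we have determined how many KL modes are needed to reproduce a rare failure domain. The answer is logarithmic in $1/P_F$, up to a power of the double logarithm. With many more modes, the Nyquist rule supplies an adequate mesh. With many fewer, no choice of mesh, threshold or surrogate gives a useful last step in the multilevel estimator.

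The results are asymptotic, and the constants depend on $\sigma$ and $\lambda$. They do not describe the window $M\asymp M_*$, the effect of quadrature, or the mixing of the Markov chains. The lower bound concerns the step to an accurate final domain; earlier levels that share a model are trivially nested. It also concerns the KL ordering, and we do not know whether coordinates adapted to the channel can do better.

## A Proof of Proposition 5.1

*Part (a).* Let $A(s)=\int e^{\xi(s,y)}dy$. Restricting (2.1) to functions of $s$ gives $Q(\xi)\le(\int_0^1A^{-1}ds)^{-1}$.

Let $p$ be the density obtained from $\varpi$ by spreading its two atoms uniformly over $[0,1/r]$ and $[1-1/r,1]$. These intervals have total mass $1/\kappa+O(1/r)$, so $\int p\log p\le\kappa^{-1}\log r+C$. By Jensen's inequality,
$$f(\xi)\le\int p\log(pA)\,ds\le\int p\log A\,ds+\kappa^{-1}\log r+C.\tag{A.1}$$

Let $(S,V)$ be a random point with density $p(s)\,\pi(y|s)$, where $\pi(y|s)=e^{\xi(s,y)}/A(s)$. Put $\Psi=\mathbb E\,k(\cdot,(S,V))\in H$. Choose $z$ to minimise $\mathbb E\|V-z\|_1$, and call the minimum $\Delta$. For $\alpha>0$, compare $\pi(\cdot|s)$ with the density $(\alpha/2)^{d-1}e^{-\alpha\|y-z\|_1}$ on $\mathbb R^{d-1}$. Gibbs' inequality gives
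$$\int p\log A\,ds=\langle\xi,\Psi\rangle-\mathbb E\log\pi(V|S)\le\langle\xi,\Psi\rangle+\alpha\Delta-(d-1)\log(\alpha/2).\tag{A.2}$$

Let $(S',V')$ be an independent copy of $(S,V)$. Then
$$\|\Psi\|^2=\mathbb E\,e^{-|S-S'|/\lambda}-\mathbb E\big[e^{-|S-S'|/\lambda}\big(1-e^{-\|V-V'\|_1/\lambda}\big)\big].$$
We can couple $S$ with a variable $S_0$ of law $\varpi$ so that $|S-S_0|\le1/r$. The first term is therefore at most $1/\kappa+C/r$. The second is at least $c\,\mathbb E\|V-V'\|_1\ge c\Delta$. Since also $k\ge e^{-d/\lambda}$, we obtain
$$c\le\|\Psi\|\le\kappa^{-1/2}+C/r-c_2\Delta\tag{A.3}$$
for a constant $c_2>0$.

The same coupling and (5.1) give
$$\|\Psi-\kappa^{-1/2}\varphi_z\|^2\le\mathbb E\|k(\cdot,(S,V))-k(\cdot,(S_0,z))\|^2\le C(1/r+\Delta).$$
Hence $\tilde\Psi=\Psi/\|\Psi\|$ satisfies
$$\|\tilde\Psi-\varphi_z\|^2\le C(1/r+\Delta).\tag{A.4}$$

Because $\|\xi\|\le r$, we have $\langle\xi,\tilde\Psi\rangle\le r-\|\xi-r\tilde\Psi\|^2/(2r)$. With (A.3), this yields
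$$\langle\xi,\Psi\rangle\le\frac r{\sqrt\kappa}+C-c_2r\Delta-\frac cr\|\xi-r\tilde\Psi\|^2 .$$
Insert this into (A.1) and (A.2), and take $\alpha=c_2r/2$. The result is
$$f(\xi)\le\psi(r)+C-\frac{c_2}2r\Delta-\frac cr\|\xi-r\tilde\Psi\|^2 .$$
By (A.4), $\|\xi-r\varphi_z\|^2\le2\|\xi-r\tilde\Psi\|^2+Cr+Cr^2\Delta$. This proves (a).

*Part (b).* Let $z$ be the centre of $[0,1]^{d-1}$, and define the boundary layer
$$\chi(s)=-\log\Big(1+\frac r{(1+rs)^2}+\frac r{(1+r(1-s))^2}\Big).$$
Then $\chi\le0$, $\chi(0)=\chi(1)\le-\log r$ and $\int_0^1e^{-\chi}\le3$. Moreover,
$$|\chi|\le\log(1+2r),\qquad|\chi'(s)|\le\frac{2r}{1+rs}+\frac{2r}{1+r(1-s)} .$$
As a function on $\bar D$, $\chi$ therefore satisfies $\|\chi\|^2\le Cr$. By (5.1), $\langle\varphi_z,\chi\rangle\le-\kappa^{-1/2}\log r$.

Let $\xi=\tau\varphi_z+\chi$ with $\tau=r+\kappa^{-1/2}\log r-C_3$. For a suitable constant $C_3$ and large $r$,
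$$\|\xi\|^2\le(\tau-\kappa^{-1/2}\log r)^2+Cr=(r-C_3)^2+Cr\le r^2 .$$
The coefficient $e^\xi$ is the product of a function of $s$ and a function of $y$. The pressure thus depends on $s$ alone, and
$$Q(\xi)=\frac{\int e^{\tau\varphi_z}\,dy}{\int_0^1e^{-\chi}\,ds}\ge c\,r^{1-d}e^{\tau/\sqrt\kappa}.$$
The inequality comes from integrating over $\|y-z\|_\infty\le1/r$. Taking logarithms gives $f(\xi)\ge\psi(r)-C$. □

## B Proof of (6.2)

The lower bound holds because $Q_h$ is a minimum over a smaller set.

For the upper bound, reflect $\tilde g$ and $u$ as in the proof of Proposition 5.3(b). Then $-\Delta u=\nabla\tilde g\cdot\nabla u$ near $\bar D$. On a ball $B$ of radius $1/G$, the interior $H^2$ estimate for the Laplacian gives
$$\int_B|D^2u|^2\le CG^2\int_{2B}|\nabla u|^2 .$$
The weight $e^{\tilde g}$ varies by a bounded factor on $2B$. Summing over a cover with bounded overlap, we find
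$$\int_De^{\tilde g}|D^2u|^2\le CG^2Q(\tilde g).$$

Let $v_h$ be the Scott–Zhang interpolant of $u$ [10], chosen to preserve the two Dirichlet conditions. On each element, the $L^2$ norm of $\nabla(u-v_h)$ is at most $Ch$ times the $L^2$ norm of $D^2u$ on the surrounding patch. Since $hG\le1$, the weight varies by a bounded factor on each patch. The weak formulation for $u$ now gives
$$Q_h(\tilde g)-Q(\tilde g)\le\int_De^{\tilde g}|\nabla(u-v_h)|^2\le Ch^2G^2Q(\tilde g).$$
Dividing by $Q(\tilde g)$ and taking logarithms proves (6.2). □
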